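# The Information Gradient Policy Has a Golden-Ratio Rate under a Brownian Prior with Exact Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how fast the information gradient (IG) policy of Delshad and Khademi, also known as entropy search, learns in a classical model. The alternatives are the points of $[0,1]$, the prior is Brownian motion, samples are free of noise, and the information gain is maximized exactly. Let $\kappa^*=(\sqrt5-1)/2=0.618\ldots$. After $N$ samples, IG has expected opportunity cost $N^{-\kappa^*+o(1)}$ and has collected $N^{\kappa^*+o(1)}$ nats about the best alternative. The optimal amount of information is $N^{1+o(1)}$, and known policies have opportunity cost below every power of $N$. In this model, therefore, IG is consistent but attains a polynomially vanishing fraction of its own objective. The exponent is the positive root of $\kappa(1+\kappa)=1$, which balances the work IG invests in a local maximum against the chance that this work is wasted.

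**KEYWORDS**

Ranking and Selection; Information Gradient; Entropy Search; Brownian Motion; Lower Bound.

## 1. Introduction

### 1.1. Ranking and Selection by Information Gain

In ranking and selection, a decision maker (DM) spends a limited number of samples on competing alternatives and then names one as the best. Delshad and Khademi (2020) scored a policy by the Shannon information it collects about the best alternative. Because the resulting dynamic program is intractable, they studied its one-step version, the information gradient (IG) policy, and proved it consistent for finitely many alternatives with independent beliefs. On continuous domains the same rule is called entropy search (Villemonteix et al. 2009, Hennig and Schuler 2012).

Consistency does not say how much information the one-step rule gives up, or how fast its expected opportunity cost (EOC) decays.

### 1.2. Motivation behind the Brownian Example

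With finitely many alternatives the available information is bounded, so every consistent policy eventually collects all of it. A lasting cost of myopia is easier to see when information is unlimited. We therefore use the Brownian prior on an interval (Kushner 1964), with exact samples.

In this model IG learns successive digits of the location of a local maximum. At every scale it leaves behind a small chance that a higher point was missed. When it returns and finds such a point, the work done at finer scales is lost, and the same pattern repeats inside the new search.

For this model we make three contributions. (1) We prove that the EOC of IG is at least $N^{-\kappa^*-o(1)}$ and its information is at most $N^{\kappa^*+o(1)}$. (2) We prove matching bounds in the other direction. (3) We show that IG collects only a fraction $N^{-(1-\kappa^*)+o(1)}$ of the optimal information. We make no claim about noisy samples, finitely many alternatives, or approximations of IG.

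### 1.3. Background on Rates of Convergence

For Brownian motion, the best non-adaptive EOC has order $N^{-1/2}$ (Ritter 1990). Adaptive policies beat every power of $N$ (Calvin et al. 2017), and accuracy $\varepsilon$ is attainable with $O(\log^2(1/\varepsilon))$ samples (Grill et al. 2018). Thus IG is much closer to a fixed grid than to the best policies.

Bect et al. (2019) proved consistency for a class of one-step rules, and Yarotsky (2013) constructed functions on which expected improvement fails. Tuisov (2026) gave a finite example in which information gain ranks two experiments arbitrarily badly. Takeno (2026) lists regret guarantees for entropy search as an open problem. We know of no earlier determination of its rate under the Brownian prior. Our lower bounds on a single information gain use the mean-shift argument of Russo and Van Roy (2016).

**Paper organization.** Section 2 sets up the model. Section 3 states the theorem and the propositions behind it, and Section 4 concludes. All proofs are in the Supplementary Material.

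## 2. Problem Formulation

Let $W$ be standard Brownian motion on $[0,1]$, with maximum $M$ attained at $x^*$. The *depth* of a point $x$ is $M-W_x$. At time $0$ the DM knows $W_0$ and $W_1$. At each time $t=0,1,\ldots$ the DM observes $W$ at one more point. Write $\mathbb P_t$, $\mathbb E_t$ and $\mathrm{MI}_t$ for probability, expectation and mutual information given the data $\mathcal F_t$, and put
$$G_t(x)=\mathrm{MI}_t(x^*;W_x),\qquad \gamma_t=\max_x G_t(x).$$
IG samples a maximizer of $G_t$, with ties broken by any measurable rule. Section S.2 shows that a maximizer exists.

The largest posterior mean is the best observed value $y_t$. The two performance measures are therefore
$$\mathrm{EOC}_N=\mathbb E(M-y_N),\qquad \mathcal I_N=\mathrm{MI}(x^*;\mathcal F_N).$$

The sampled points cut $[0,1]$ into *leaves*, which carry independent Brownian bridges. A *cell* is an interval that is a leaf at some time $t\le N$. Let $M_I$ and $M_{-I}$ be the maxima of $W$ on $I$ and outside its interior.

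Suppose $I=[0,\ell]$, after translation, and its left and right end values lie $a$ and $b$ below a level $y$. For $x\in I$ put
$$z_I(y)=\frac{2ab}{\ell},\qquad g_I=\frac{|a-b|}{\sqrt\ell},\qquad v=\log\frac{xb}{(\ell-x)a}.$$
By the reflection principle, a leaf has $\mathbb P_t(M_I>y)=e^{-z_I(y)}$. Hence
$$\mathbb P_t(M\le y)=\prod_{\text{leaves }I}\bigl(1-e^{-z_I(y)}\bigr),\qquad y\ge y_t.\tag{1}$$

The *exponent* of a leaf at time $t$ is $z_I(y_t)$. Its *scale* is the integer $s$ with $4^{-s-1}<\ell\le4^{-s}$. The sample at time $t$, called *split* $t$, divides a leaf $I_t$ of exponent $z_t$ and scale $s_t$ into two children. We also write
$$p_t(I)=\mathbb P_t(x^*\in I),\qquad R_t(s)=\mathbb P_t(M\le y_t+2^{-s}),\qquad \zeta_I=z_I(M).$$

Put $\lambda=\lceil\log N\rceil$ and fix a small $\delta>0$. Split $t$ is *high* if $z_t\ge\delta\lambda$. It is *stable* if $M\le y_t+h_t$, where $h_t=2^{-s_t-\lambda^2}$.

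A quantity is *negligible* if it is eventually below every power of $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Positive constants $c,C$ may change from line to line and may depend on fixed parameters. All $o(1)$ terms are uniform in times and scales as $N\to\infty$.

## 3. IG Analysis

### 3.1. The Rate

**Theorem 3.1.** *For the Brownian prior with exact samples, IG satisfies*
$$\mathrm{EOC}_N=N^{-\kappa^*+o(1)},\qquad \mathcal I_N=N^{\kappa^*+o(1)},\qquad \kappa^*=\frac{\sqrt5-1}{2}.$$
*The supremum of $\mathcal I_N$ over all policies is $N^{1+o(1)}$.*

### 3.2. A Single Decision

The gain of a leaf with large exponent $z$ and scale $s$ is roughly $ze^{-z}R_t(s)$. The next proposition gives the precise consequences that we need.

**Proposition 3.2.** *For every fixed $\delta>0$, w.o.p. the following hold at all times $t\le N$.*

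*(a) $\lambda^{-C}\max_Ip_t(I)\le\gamma_t\le\lambda^Cp_t(I_t)$, so $\gamma_t\ge\lambda^{-C}/N$. Also $R_t(s)-R_t(s+1)\le\lambda^C\gamma_t$ for every $s$.*

*(b) If the sampled point $x$ is at distance $d$ from the nearer end of $I_t$, then $\mathbb P_t(|x^*-x|\le d)\ge\lambda^{-C}\gamma_t$ and $d\ge\lambda^{-C}|I_t|$.*

*(c) $\lambda^{-C}\gamma_t\le e^{-z_t}R_t(s_t-\lambda^2)\le\lambda^C\gamma_t$. In particular, $z_t\le\log(1/\gamma_t)+C\log\lambda$.*

*(d) At a high split, $\gamma_t\sim z_te^{-z_t}R_t(s_t)$. The sampled point has $v=o(1)$ at all levels in $[y_t,y_t+2^{-s_t-\lambda}]$.*

*(e) Suppose $\gamma_t\sim ze^{-z}R_t(s)$ with $z\ge\delta\lambda$. Then $R_t$ varies by a factor at most $1+N^{-\delta/2}$ within $\lambda^4$ scales of $s$. A leaf of scale $s'$ has exponent at least $z+H-o(1)$, where $H=\log(R_t(s'+\lambda^2)/R_t(s))$, provided $H$ is bounded below.*

In particular, at a high split every leaf of scale at most $s_t+\lambda^3$ has exponent at least $z_t-o(1)$.

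### 3.3. Blocks of Scales

Group the scales into consecutive *blocks* of $B=\lceil N^{\delta/20}\rceil$ scales, and discard the first block. A block with last scale $s$ is *settled* at time $t$ if $M-y_t\le2^{-s-\lambda^2}$. Fix $\kappa\in(0,1)$ and define, for a given block,
$$Q(t)=\sum_{\text{leaves in the block}}e^{-z_I(y_t)},\qquad \Phi(t)=\sum_{\text{stable splits }u<t\text{ in the block}}e^{\kappa z_u}.$$

The exponents in a block turn out to have a locally constant density $\rho$. If the block has been split up to exponent $\theta$, then $Q\approx\rho e^{-\theta}$ and $\Phi\approx\rho e^{\kappa\theta}/\kappa$. The unknown $\rho$ cancels from the ratio.

**Proposition 3.3.** *W.o.p. the following holds for every block, every $\theta\in[\delta\lambda-1,2\lambda]$ and all $t_1\le t\le N$. Suppose that at time $t_1$ the block is settled and has no leaf of exponent below $\theta$.*

*(a) We have $\kappa\Phi(t_1)\ge(1-o(1))e^{(1+\kappa)\theta}Q(t_1)$. This remains true when $\Phi$ counts only exponents in $[0.9\theta,\theta]$, and there is at least one such stable split.*

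*(b) Suppose also that no stable split in the block before time $t$ has exponent above $\theta+o(1)$. At every time $t'\le t$ at which the block is settled, it has a leaf of exponent at most $\theta+o(1)$, and $\kappa\Phi(t)\le(1+o(1))e^{(1+\kappa)\theta}Q(t')$.*

### 3.4. The Golden Ratio

Put $\Psi(z)=e^{(1+\kappa)z}/(\kappa(1+\kappa))$. Summing over blocks gives the following.

**Proposition 3.4.** *W.o.p. the following hold for all $t\le N$ and all $s$.*

*(a) Suppose $\gamma_t\sim ze^{-z}R_t(s)$ with $z\ge3\delta\lambda$. Let $U$ be the set of high splits $u<t$ such that $s_u\ge s+\lambda^3$, $y_t\le y_u+h_u$, $R_t(s_u)\ge N^{-2}$, and no leaf at time $t$ of scale at most $s_u$ has exponent below $\delta\lambda$. Then $\sum_{u\in U}e^{\kappa z_u}\ge(1-o(1))\Psi(z)$.*

*(b) If all stable high splits $u<t$ with $s_u\ge s$ have $z_u\le z$, then their sum of $e^{\kappa z_u}$ is at most $(1+o(1))\Psi(z)$.*

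Give a split of exponent $z$ the weight $e^{\kappa z}$. With probability $e^{-z}$ its cell hides a higher point, and the weight $\Psi(z)$ accumulated at finer scales is then wasted. The expected loss is $1/(\kappa(1+\kappa))$ times the weight added. The two balance at $\kappa=\kappa^*$, which determines the smallest gain that IG meets within its budget.

**Proposition 3.5.** *(a) If $0<\kappa<\kappa^*$, then $\mathbb E\bigl[\min\{N^2,\max_{t\le N}\gamma_t^{-1}\}^{1+\kappa}\bigr]\le N^{1+o(1)}$.*

*(b) If $a<\kappa^*$, then w.o.p. $\min_{t<N}\gamma_t\le N^{-a}$.*

Since $1/(1+\kappa^*)=\kappa^*$, a leaf that hides a higher point with probability well below $N^{-\kappa^*}$ is typically never sampled. This is the source of the opportunity cost.

## 4. Conclusion

Under a Brownian prior with exact samples, IG is consistent and its rate has exponent $(\sqrt5-1)/2$. It therefore has no constant-factor guarantee for its own objective over Gaussian priors on a continuum with exact samples. The subpolynomial factors in Theorem 3.1 remain to be determined.

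## Supplementary Material

### S.1. Regular Paths

We use three classical facts.

- Given $x^*$, the depth processes on its two sides are independent Brownian meanders (Denisov 1984).
- The standard meander has the square-integrable density $\sqrt{\pi/2}/X_1$ with respect to the three-dimensional Bessel process $X$ (Imhof 1984).
- Consequently, given $M$, $x^*$ and the data, the depth consists of independent three-dimensional Bessel bridges between the known points, $x^*$ included.

Fix a large constant $p$ and a small $\epsilon>0$. Call scale $s$ *rough* if either of the following holds:

- the points of depth at most $2^{-s}$ have measure above $\epsilon\lambda4^{-s}$;
- $W$ oscillates by more than $\sqrt{\epsilon\lambda}\,2^{-s}$ on an interval of length $4^{-s}$ that contains a point of depth at most $\lambda^p2^{-s}$.

**Lemma S.1.** *W.o.p., for all $s\le N^2$:*

*(a) Every cell of scale $s$ has $g_I\le N^2$ and $|M_I-M_{-I}|>2^{-s-\lambda^2}$. Its maximum exceeds its larger end value by at most $\lambda2^{-s}$.*

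*(b) Points within $4^{-s}$ of $x^*$ have depth at most $\lambda2^{-s}$. The points of depth at most $\lambda^p2^{-s}$ are covered by $\lambda^C$ intervals of length $4^{-s}$.*

*(c) Every block has at most $BN^{-c}$ rough scales.*

*Moreover, each single scale is rough with probability at most $N^{-c}$.*

*Proof.* A split increases $g$ by at most the absolute value of its standard normal innovation. When $I$ is created, $M_I$ is conditionally independent of $M_{-I}$, with tail $e^{-z_I}$ and density at most $C(1+g_I)/\sqrt\ell$. This gives (a).

By Cauchy–Schwarz, it suffices to prove the rest for $X$. The first claim of (b) is a Gaussian tail bound. From any state, $X$ stays above $d$ forever after time $d^2$ with probability at least $c$. Thus $\{X\le d\}$ is covered by a geometrically bounded number of intervals of length $d^2$ that start at stopping times. Gaussian oscillation bounds on these intervals give the rest of (b) and the last assertion.

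Up to negligible probability, and after halving $\epsilon$, roughness can be read from $X$ between its first visits to $2^{-s-\lambda^2}$ and $2^{-s+\lambda^2}$. These pieces are independent for scales $3\lambda^2$ apart. Chernoff's bound in each residue class gives (c). ∎

**Transfer principle.** If an event holds w.o.p., Doob's inequality shows that w.o.p. its complement has negligible posterior probability at all $t\le N$. Call a path *regular* if it satisfies the w.o.p. statements proved so far. Any event with $\mathbb P_t$-probability at least $N^{-C}$ then contains a regular path consistent with the data. A property of the data may be checked on that path.

When taking expectations, we stop IG at the first time that one of the resulting properties of the data fails. All sums below are then polynomially bounded, so negligible events can be ignored.

### S.2. The Information Gain

**Lemma S.2.** *Let $I=[0,\ell]$ be a leaf at time $t$, and let $x\in I$.*

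*(a) With $z$ and $v$ taken at the level $M_{-I}$,*
$$G_t(x)\le\mathbb E_t\bigl[e^{-z}\bigl(ze^{-|v|}+C\sqrt z+C\log(2+g_I)\bigr)\bigr].$$

*(b) If $I$ has exponent $z\ge1$, then $\gamma_t\ge\frac12p_t(I)(\sqrt{2z}-1)^2$.*

*(c) If $x<\ell/2$, then $G_t(x)\le\frac23G_t(2x)+2\,\mathrm{MI}_t(x^*;W_x\mid W_{2x})$.*

*Proof.* Fix a level $y$ and let $E=\{M_I>y\}$. Let $Y$ be $y-W_x$ divided by its standard deviation, so that $Y\sim\mathcal N(m,1)$ with $m=\sqrt{2z}\cosh(v/2)$. When $Y>0$, the two children have
$$z_{\rm child}(y)=\sqrt{2z}\,e^{\pm v/2}\,Y.\tag{S1}$$
Put $\mu=\sqrt{2z}\,e^{-|v|/2}$. By (S1) and reflection,
$$e^{-\mu|Y|}\le\mathbb P(E\mid Y)\le2e^{-\mu Y},\qquad |Y|\text{ given }E\ \sim\ |\mathcal N(m-\mu,1)|.\tag{S2}$$
The negative part of $Y$ has conditional mean at most $1$, so $m-\mu-2\le\mathbb E[Y\mid E]\le m-\mu+1$. The Kullback–Leibler divergence of the law of $Y$ given $E$ from its unconditional law is therefore
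$$z+\mathbb E[\log\mathbb P(E\mid Y)\mid E]\le ze^{-|v|}+2\mu+\log2.$$
The complement of $E$ contributes at most $e^{-z}$ to $\mathrm{MI}(1_E;Y)$.

Next take $\ell=1$, and let $V$ be the maximizer on $I$. The joint density of $(V,M_I)$ is $\sqrt{2/\pi}\,a'b'\sigma^{-3}e^{-d^2/(2\sigma^2)}$ (Shepp 1979). Here $\sigma^2=V(1-V)$, and $a',b',d$ are the heights of the maximum above the two end values and above the chord. Use $a'b'\le d(d+g_I)$ and integrate over levels above $y$, where $d^2/(2\sigma^2)\ge z$. This shows that, given $E$,
$$V\text{ has density at most }\frac{C(1+a+b)}{\sqrt{V(1-V)}}.\tag{S3}$$

Let $r$ be the distance from $V$ to $\{0,x,1\}$. Applying (S3) to each child at the level $\max(y,W_x)$ bounds the density of $V$ given $E$ and $W_x$ by $C(1+a+b+|y-W_x|)r^{-3/2}$. By (S2) and (S3), both $|y-W_x|$ and $r^{-1/4}$ have mean at most $C(1+a+b)$ given $E$. Comparing with the uniform density and using Jensen's inequality gives $\mathrm{MI}(V;W_x\mid E)\le C\log(2+a+b)$.

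Now $(a+b)^2=g_I^2+2z$. The path outside $I$ is independent of $W_x$. Given that path, $x^*$ is determined by $1_E$ and $V1_E$ with $y=M_{-I}$. This proves (a).

Let $\xi$ be $W_x$ standardized. For any event $S$ determined by $x^*$,
$$G_t(x)\ge\tfrac12\mathbb P_t(S)\,\mathbb E_t[\xi\mid S]^2.\tag{S4}$$
Choose $x$ with $v=0$ at level $y_t$, and take $S=\{x^*\in I\}$. We have $\mathbb E[\xi\mid E]\ge\mu-1$, and $\mu$ increases with the level. This gives (b).

For (c), let $\xi'$ be $W_{2x}$ standardized. Its squared correlation with $\xi$ is at most $1/2$. Nelson's (1973) hypercontractive inequality then gives $\|Tf\|_3\le\|f\|_2$ for $Tf=\mathbb E[f(\xi)\mid\xi']$. Condition on $x^*$, and let $f^2$ be the resulting density of $\xi$ relative to the standard normal. Two applications of the variational formula for divergence give
$$\mathrm{KL}(\xi)=2\,\mathbb E[\log f(\xi)\mid x^*]\le2\,\mathrm{KL}(\xi\mid\xi')+\tfrac23\mathrm{KL}(\xi')+2\log\|Tf\|_3.$$
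The last term is nonpositive. Averaging over $x^*$ gives (c). ∎

The conditional information in (c) is the expected gain of $x$ after a hypothetical sample at $2x$. By (a), it tends to zero with $x$, and $G_t$ is bounded. So (c) shows that $G_t$ vanishes at the ends of each leaf. The inequality $G_t(x)\le G_t(x')+\mathrm{MI}_t(x^*;W_x\mid W_{x'})$ then gives upper semicontinuity, so the maximum $\gamma_t$ is attained.

### S.3. Proof of Proposition 3.2

We argue by induction on $t$. Part (b) keeps all scales below $N^2$.

(a) Consider a leaf with $p_t(I)\ge N^{-2}$. A regular path with $x^*\in I$ shows that $g_I\le\lambda$. Levels with $z_I>\lambda^2$ are exceeded with negligible probability, so
$$\mathbb E_t[M_I-M_{-I};\,x^*\in I]\ge c\,p_t(I)\sqrt\ell/\lambda.$$
The same bound holds for the height of $M$ above the chord.

Divide $I$ into $\lambda^8$ equal pieces. Up to negligible error, the bridge oscillates by at most $\sqrt\ell\,\lambda^{-3}$ on each. So for some piece, the bridge at its midpoint has expectation at least $p_t(I)\sqrt\ell\,\lambda^{-10}$ on the event that $x^*$ lies in that piece. Now (S4) gives $\gamma_t\ge\lambda^{-C}p_t(I)$. Conversely, Lemma S.2(a) bounds the gain in any leaf by $C\lambda^2p_t(I)$ plus a negligible term.

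On a regular path with $2^{-s-1}<M-y_t\le2^{-s}$, the leaf containing $x^*$ has scale within $\lambda^2$ of $s$. A leaf of scale $s'$ that contains $x^*$ on some regular path has end values within $\lambda2^{-s'}$ of $y_t$. Lemma S.1(b), applied to any one such path, shows that there are at most $\lambda^C$ such leaves. This proves the last claim.

(b) If $d=\ell/2$, the first claim follows from (a). Otherwise Lemma S.2(c) gives $\gamma_t\le6\,\mathrm{MI}_t(x^*;W_x\mid W_{2x})$. The bound just used shows that this is at most $C\lambda^2\mathbb P_t(|x^*-x|\le d)$ plus a negligible term. By (S3), that probability is at most $C\lambda\sqrt{d/\ell}\,p_t(I_t)$ plus a negligible term. Both claims follow.

(c) Splitting $p_t(I_t)=\mathbb E_te^{-z_{I_t}(M_{-I_t})}$ at the level $y_t+2^{-s_t+\lambda^2}$ gives the first inequality. Any leaf of exponent $z\le\lambda^2$ and scale $s$ satisfies
$$p_t(I)\ge(1-o(1))e^{-z}R_t(s+\lambda^2).\tag{S5}$$
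Together with (a), this gives the second inequality.

(d), (e) In both cases $\gamma_t\le\lambda^CN^{-\delta}R_t(s-\lambda^2)$, with $s=s_t$ in (d). So (a) gives the near constancy of $R_t$.

At a high split, $a$ and $b$ are at least $c\sqrt\ell$. Hence $z$ and $v$ change by $o(1)$ over the stated levels. In Lemma S.2(a), levels between $y_t+h_t$ and $y_t+2^{-s_t+\lambda^2}$ have probability $o(R_t(s_t))$, and higher levels contribute negligibly. Therefore
$$\gamma_t\le z_te^{-z_t}R_t(s_t)\bigl(e^{-|v|}+o(1)\bigr).$$

For a leaf of exponent $z'$ and scale $s'$, (S5) and (a) give $e^{-z'}R_t(s'+\lambda^2)\le\lambda^C\gamma_t$. When $z'\to\infty$, Lemma S.2(b) improves this to $z'e^{-z'}R_t(s'+\lambda^2)\le(1+o(1))\gamma_t$. These inequalities give (d) and (e). ∎

We record three consequences.

**(C1)** At most $\lambda^C$ cells of scale $s$ contain a point of depth at most $2\lambda2^{-s}$. They include all cells of that scale with $\zeta\le\lambda^2$. Indeed, Lemma S.1(b) bounds the number of disjoint ones, and part (b) bounds their nesting.

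**(C2)** For any $y$, at most $\lambda^C$ high splits $u$ of scale $s$ have $y_u\in[y,y+2^{-s}]$. To see this, apply (C1) at the last such split, on a regular path with $M\le y_u+2^{-s}$.

**(C3)** Suppose $s<s'$, $R_t(s')\ge N^{-C}$, and all leaves of scale at most $s'+\lambda^2$ have exponent at least $c\lambda$. Then
$$\log\frac{R_t(s)}{R_t(s')}=(1+o(1))\sum_{\text{leaves of scale in }(s,s']}e^{-z_I(y_t)}+o(1).$$
This follows from (1). By (C1), leaves within $\lambda^2$ scales of $s$ or $s'$ contribute $o(1)$. The other leaves outside $(s,s']$ contribute negligibly.

### S.4. Clean Scales and the Supply of Exponents

Proposition 3.2 holds for every $\delta$, so parts (d) and (e) apply to any split of exponent at least $c\lambda$.

Call scale $s$ *bad* if it is rough, or if some split $u$ of scale $s$ has $z_u\ge\epsilon\lambda$ and $h_u<M-y_u\le\lambda2^{-s}$. Call a scale *$\epsilon$-clean* if no scale within $\lambda^3$ of it is bad.

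We use the dyadic grids $2^{-k}\mathbb Z$ and their translates by $2^\lambda/3$. For $k\ge-\lambda$, an interval shorter than $2^{-k}/3$ lies in one bin of at least one of these two grids.

**Lemma S.3.** *A given scale fails to be $\epsilon$-clean with probability at most $N^{-c}$. W.o.p. each block has at most $BN^{-c}$ such scales.*

*Proof.* Rough scales are covered by Lemma S.1. Fix one grid family, with bin width in $[4\lambda2^{-s},8\lambda2^{-s})$ at scale $s$. Let $\mathcal G_s$ reveal the bin of $M$ and the data until $y_t$ enters that bin. This is a filtration.

Let $u$ be the first subsequent split of scale $s$ with $z_u\ge\epsilon\lambda$. Let $S_s$ be the event that $y_u$ lies more than $h_u/2$ below the bin of $M$ at scale $s+2\lambda^2$. Then $S_s\in\mathcal G_{s+2\lambda^2}$. Proposition 3.2(e) gives $\mathbb P(S_s\mid\mathcal G_s)\le N^{-c}$.

Since $y_t$ increases, a bad scale that is not rough triggers $S_s$ for one of the two families. Apply Chernoff's bound in residue classes modulo $2\lambda^2$. ∎

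The next lemma says that a split cannot skip a range of exponents.

**Lemma S.4.** *Let split $u$ create a child of length $\ell'$, and suppose that neither the child's scale nor $s_u$ is rough. Let $x_0$ be a point of the child with depth at most $\lambda^p\sqrt{\ell'}$, and let $D=y_u-W_{x_0}\ge20\sqrt{\epsilon\lambda\ell'}$. On a regular path, $z_u\ge c_0D^2/\ell'$ for an absolute $c_0>0$.*

*Proof.* If the child is the longer one, both end values of the parent lie at least $D/2$ below $y_u$, and the claim follows.

Otherwise write the child as $[0,\ell']$. The parent's chord lies at least $D/2$ below $y_u$ on $[0,2\ell']$. Up to a negligible term,
$$\mathbb P_u(x^*\in[0,2\ell'])\le Ce^{-cD^2/\ell'}R_u(s_u-\lambda^2),$$
with $c$ absolute. Now use Proposition 3.2(b) and (c). ∎

Condition on $(M,x^*)$ and the past. Consider a split with $z_u\ge c\lambda$, $x^*\notin I_u$ and $M-y_u\le2^{-s_u-\lambda}$. By Lemma S.1(a), every stable split meets the last two conditions. Its bridge is conditioned only to stay below $M$, so (S1) and Proposition 3.2(d) give the following.

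**(C4)** On $[\sqrt\lambda,\infty)$, the density of each child's $\zeta$ is $1+o(1)$ times a normal density whose mean and variance are both $(2+o(1))z_u$.

**Lemma S.5.** *Fix $c_1,\eta>0$ and let $q\in[\delta\lambda/2,3\lambda]$. Call a cell of scale $s$ a target if $\zeta\in[q,q+\eta)$ and $M-y_t\le2^{-s-\lambda}$ when it is created.*

*(a) W.o.p., whenever a block is settled and has no leaf with $\zeta\le2q/3$, at least $BN^{-c_1}$ targets have been created in it.*

*(b) With probability at least $N^{-c_1}$, one of the following holds: $M-y_N\ge1/\lambda$; some cell of length at least $\lambda^{-C}$ is a target; or some such cell is a leaf at time $N$ with $\zeta\le q$.*

*Proof.* Choose successively $\delta'\ll\min(c_1,\delta)$, then $\epsilon'\ll\delta'$, then $\epsilon''$ small in terms of $\epsilon'$. Constants that multiply $\delta'$ and $\epsilon''$ below are absolute. Call a stable split with $\zeta\in[\delta'\lambda,C\delta'\lambda]$ a *seed*. We first produce seeds and then turn them into targets.

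*A trial at scale $s$.* Put $\Delta=2^{-s}$ and $\ell_0=\Delta^2/(8\epsilon''\lambda)$. Wait until $M-y_t\le\Delta$ for the first time. If one side of $x^*$ has no known point within $2\ell_0$, reveal the depth $D$ of the point $x_0$ at distance $\ell_0$ on that side. The value is revealed to the analysis only.

Such a side exists if $s$ is $\epsilon''$-clean and $0,1$ have depth above $\Delta$. Indeed, all points within $2\ell_0$ of $x^*$ then have depth at most $\Delta$, and only one sample does. The trial succeeds if $D\ge2\Delta$. Since $D$ is the norm of a Gaussian vector with coordinate variance at least $\ell_0/2$, this has conditional probability at least $N^{-C\epsilon''}$.

Suppose the trial succeeds and $s$ is $\epsilon'$-clean. Follow the leaves containing $x_0$ from then on. We have $D\le\lambda\Delta$, so by Lemma S.1(a) their scales are at least $s-2\lambda^2$. The first contains $x^*$, so it has $D^2/\ell\le4\epsilon'\lambda$. As long as $D^2/\ell<\delta'\lambda$, the leaf has $\zeta\le4\delta'\lambda$.

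Throughout, $y_t-W_{x_0}\ge D/2$. By Lemma S.4, the first cell with $D^2/\ell\ge\delta'\lambda$ has $D^2/\ell\le C\delta'\lambda$. The depth condition of that lemma holds for large $p$ by Proposition 3.2(b). If this cell is split, its exponent is at least $\delta'\lambda/4$, so cleanness makes the split stable. Thus the trial yields a seed, unless a leaf with $\zeta\le C\delta'\lambda$ remains.

*From seeds to targets.* Choose $k=O(1)$ with $2^{-k}q\in[\delta'\lambda,2\delta'\lambda)$, and put $J_j=[2^{-j}q,2^{-j}q+\eta)$. Condition now only on $(M,x^*)$ and the data. By (C4), the left child of a seed has $\zeta\in J_k$ with probability at least $N^{-C\delta'}$. When such a descendant with $\zeta\in J_j$ is split, its left child has $\zeta\in J_{j-1}$ with probability $N^{-o(1)}$. A descendant that reaches $J_0$ is a target.

For (a), run trials $\lambda^3$ scales apart, away from the ends of the block. Chernoff's bound and Lemma S.3 give at least $BN^{-\delta'}$ seeds. All descendants with $\zeta\in J_j$ and $j\ge1$ have been split. So $k+1$ applications of Chernoff's bound for adapted trials give $BN^{-C\delta'}$ targets.

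For (b), run one trial with $\Delta\in[1/\lambda,2/\lambda)$. With probability $1-o(1)$, either $M-y_N>\Delta$ or the trial takes place. Its success probability exceeds by a polynomial factor the probability that $s$ is not $\epsilon'$-clean. Now follow the first seed of length at least $\lambda^{-C}$. ∎

### S.5. Proof of Proposition 3.3

Fix a small $\eta>0$ and then a much smaller $\epsilon$. Let $\mathcal C$ consist of the cells of the block that are leaves at time $t$ or were split stably before $t$. Let $n(q)$ count those with $\zeta\in[q,q+\eta)$. We first prove that w.o.p.
$$|n(q+\eta)-n(q)|\le\eta^2n(q)+BN^{-c},\qquad q\in\eta\mathbb Z\cap[\delta\lambda/2,3\lambda].\tag{S6}$$
By (C1) and Lemma S.3, scales that are not $\epsilon$-clean affect only the last term.

*Step 1: early and late cells.* At scale $s$, let $\Delta$ be the power of two in $[1/100,1/50)\cdot\sqrt{\delta\lambda}\,2^{-s}$. For either grid of width $\Delta$, let $\beta_s$ be the grid point with $M-\beta_s\in[\Delta,2\Delta)$. W.o.p. $\beta_s>\max(W_0,W_1)$, because the first block was discarded. Let $T_s$ be the first split that returns a value above $\beta_s$.

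At a clean scale, all points of a cell counted in (S6) have depth at least $10\Delta$. Such a cell is neither created nor split by split $T_s$. If it is split earlier, the split is unstable. If it is split later, the split is stable by cleanness. If it is created later, Lemma S.4 shows that its parent's split has exponent at least $\epsilon\lambda$, so that split is stable too.

The counted cells therefore form two disjoint classes. The *early* cells are the leaves at time $T_s$. The *late* cells are the children of stable splits of exponent at least $\epsilon\lambda$. The second description shows that the classes do not depend on the grid.

*Step 2: late cells.* Consider the normal density in (C4), with variance $\sigma^2\ge c\lambda$. If $q$ is within $\eta\sigma^2/4$ of its mean, the probabilities of the two windows have ratio within $\eta^2/3$ of $1$. Otherwise both are at most $N^{-c}$.

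There are at most $B\lambda^C$ relevant splits. By Azuma's inequality, w.o.p. each count stays within $B^{2/3}$ of the sum of its conditional probabilities. This proves (S6) for late cells.

*Step 3: early cells.* Here we use the randomness of $M$. Let $\mathcal G_s$ be generated by $\beta_s$ and the truncated path $\min(W,\beta_s)$. This is a filtration, and it determines the leaves at time $T_s$. Given $\mathcal G_s$, the excursions above $\beta_s$ are independent Brownian excursions of known lengths, conditioned to have overall height in $[\Delta,2\Delta)$.

The height of a unit excursion has a positive density $f$ and distribution function
$$F(r)=\sum_{k\in\mathbb Z}(1-4k^2r^2)e^{-2k^2r^2}=\sqrt2\,\pi^{5/2}r^{-3}\sum_{k\ge1}k^2e^{-\pi^2k^2/(2r^2)}$$
(Biane et al. 2001). The leading terms give $|f'/f|\le C(r+r^{-3})$ and $f/F\le Cr^{-3}$.

At a clean scale, the excursions have total length at most $4\epsilon\lambda\Delta^2$, and the highest has length at least $\Delta^2/(4\epsilon\lambda)$. Count early cells only on this event. The sub-probability density of $M$ on this event is proportional to a sum of terms $f_i\prod_{j\ne i}F_j$, taken over the sufficiently long excursions $i$. Its logarithmic derivative on the bin is therefore at most $C\epsilon\lambda/\Delta$ in absolute value, and the density is at most $C\lambda/\Delta$.

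For a given leaf, the two windows correspond to adjacent intervals of values of $M$. Their lengths are at most $C\Delta/\lambda$ and have ratio $1+O(1/\lambda)$. Assign the leaf to the first grid in which both lie in one bin. The two conditional probabilities then have ratio $1+O(\epsilon)$, or both vanish.

Omit scale $s$ if more than $\lambda^C$ of its leaves have an end value within $\lambda2^{-s}$ of $\beta_s$. This condition is $\mathcal G_s$-measurable, and by (C1) it has negligible probability.

The counts at scale $s$ are determined by $\mathcal G_{s+\lambda^2}$, except in two cases. Either $M$ is within $2^{-\lambda^2}\Delta$ of the end of a window, or two excursions reach $\beta_{s+\lambda^2}$. These are negligible, by the density bound and the Bessel return probability respectively. Azuma's inequality in residue classes modulo $\lambda^2$ completes the proof of (S6).

*Step 4: summation.* Let $q_0$ be $\theta$ rounded down to $\eta\mathbb Z$, and put $\rho=n(q_0)/\eta$. Targets at clean scales belong to $\mathcal C$, so Lemma S.5(a) gives $\rho\ge BN^{-c_1}$ for every $c_1>0$. Summing the geometric bounds from (S6) gives, whenever $|\theta'-\theta|\le\eta$,
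$$\sum_{\mathcal C:\,\zeta<\theta'}e^{\kappa\zeta}=(1+O(\eta))\frac{\rho e^{\kappa\theta}}{\kappa},\qquad \sum_{\mathcal C:\,\zeta\ge\theta'}e^{-\zeta}=(1+O(\eta))\rho e^{-\theta}.\tag{S7}$$
By (C1), cells with $\zeta\notin[0.9\theta,1.1\theta]$ contribute a vanishing fraction of either sum. For the relevant stable splits and leaves of a settled block, the exponent is $\zeta+o(1)$. Taking $t=t_1$ and letting $\eta\to0$ proves (a).

For (b), the first sum in (S7) bounds $\Phi(t)$. If a leaf of the block has exponent below $0.9\theta$ at time $t'$, both claims follow from $\rho\le B\lambda^C\le e^{0.1\theta}$.

Otherwise take a cell of $\mathcal C$ with $\theta+\eta\le\zeta\le1.1\theta$, at a clean scale outside the first $\lambda^3$ of the block. It has not been split. By Lemma S.1(a), the leaf containing it at time $t'$ is within $2\lambda^2$ scales, so that leaf lies in the block. By (S1), Proposition 3.2(d) and cleanness, each later split in this lineage multiplies $\zeta$ by at least $3/2$. Since $1.35\theta>1.1\theta$, the cell is itself a leaf at time $t'$. Now (S6) and (S7) give (b). ∎

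**Depth bound.** At split $t$, choose a regular path with $M-y_t\le2^{-s_t+\lambda^2}$. Since $R_t(s_t-\lambda^2)\ge N^{-2}$, formula (1) gives
$$\sum_{\text{blocks ending before }s_t-2\lambda^2}Q(t)\le C\lambda.\tag{S8}$$
These blocks are settled. Put $\bar\theta=\max(\delta\lambda,\max_{u<t}z_u)$. Each of them has a leaf of exponent at most $\bar\theta+1$, since otherwise Proposition 3.3(b) with $\theta=\bar\theta$ is contradicted. So there are at most $C\lambda e^{\bar\theta}$ of them, and
$$s_t\le N^{2\delta}\max_{u\le t}\gamma_u^{-1}.\tag{S9}$$

### S.6. Proof of Proposition 3.4

(a) Fix a large $L$. Let $s^+$ be the last scale with $R_t(s^+)\ge e^{-L}R_t(s)$. By Proposition 3.2(a), $R_t(s^++\lambda^4)\sim R_t(s^+)$. We may thus choose a regular path on which all blocks between $s+\lambda^3$ and $s^+$ are settled.

For such a block $j$, let $H_j$ be the value of $\log(R_t(s)/R_t(\cdot))$ at its last scale. By Proposition 3.2(e), its leaves have exponent at least $z-H_j-o(1)$. Each $Q_j$ is $o(1)$ by (C1), and their partial sums are $H_j+o(1)$ by (C3). Proposition 3.3(a) now gives a Riemann sum:
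$$\sum_{u\in U}e^{\kappa z_u}\ge\frac{1-o(1)}{\kappa}\sum_jQ_je^{(1+\kappa)(z-H_j)}\ge(1-e^{-L}-o(1))\Psi(z).$$
Let $L\to\infty$.

(b) Let $\theta(s')$ be the largest exponent of a stable high split before $t$ at a scale at least $s'$, or $0$ if there is none. This function decreases by at most $2\lambda$ in total.

Retain the blocks after $s$ over which, with $\lambda^3$ further scales appended, it is positive and drops by at most $1/\lambda$. Only $O(\lambda^2)$ other blocks contribute to the sum. By (C1), they contribute at most $\lambda^CBe^{\kappa z}=o(\Psi(z))$.

For the $j$th retained block, let $\theta_j$ be the value of $\theta(\cdot)$ at the end of the appended scales, and let $u_j$ be a split attaining it. Proposition 3.3(b) applies with $t_1=u_j$. Put $q_j=\kappa\Phi_j(t)e^{-(1+\kappa)\theta_j}$.

At time $u_j$, every retained block $i\le j$ is settled, so $Q_i(u_j)\ge(1-o(1))q_i$. The first retained block also has a leaf of exponent at most $z+o(1)$ at that time. Proposition 3.2(e) and (C3) yield
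$$\theta_j\le z-(1-o(1))\sum_{i\le j}q_i+o(1).$$
Comparison with an integral gives $\sum_j\Phi_j(t)=\kappa^{-1}\sum_jq_je^{(1+\kappa)\theta_j}\le(1+o(1))\Psi(z)$. ∎

### S.7. Proof of Proposition 3.5

**Part (a).** For a split $r$ with $z_r\ge3\delta\lambda$, let $U_r$ be the set in Proposition 3.4(a), and put $E_r=\{M_{I_r}>y_r+h_r\}$. Call $r$ *fatal* if $\mathbb P_t(E_r)>N^{-\delta/2}$ for all $t>r$.

Given $E_r$, (S2) and $v=o(1)$ show that $\mathbb P_{r+1}(E_r)\ge N^{-\delta/4}$ with probability $1-o(1)$. Also, given $E_r$, the process $1/\mathbb P_t(E_r)$ is a supermartingale. Hence
$$\mathbb P_r(r\text{ is fatal})\ge(1-o(1))e^{-z_r}.$$

Suppose $u\in U_r\cap U_{r'}$ with $r<r'$. At time $r'$ we have $y_{r'}\le y_r+h_r/2$, and all leaves of scale at most $s_u$ have exponent at least $\delta\lambda$. Leaves beyond scale $s_r+2\lambda^2$ contribute negligibly to $\mathbb P_{r'}(E_r)$. So (C1) gives $\mathbb P_{r'}(E_r)\le\lambda^CN^{-\delta}$, and $r$ is not fatal.

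The sets $U_r$ of fatal splits are therefore disjoint. With $Z=\sum_{u<N}e^{\kappa z_u}$, we obtain
$$\mathbb EZ\ge\frac{1-o(1)}{\kappa(1+\kappa)}\,\mathbb E\sum_{r:\,z_r\ge3\delta\lambda}e^{\kappa z_r}-o(1)\ge\frac{1-o(1)}{\kappa(1+\kappa)}\bigl(\mathbb EZ-CN^{1+3\delta}\bigr).$$
Since $\kappa(1+\kappa)<1$, this gives $\mathbb EZ\le CN^{1+3\delta}$.

Whenever $\gamma_t\le N^{-4\delta}$, we have $R_t(0)\sim1$. Proposition 3.4(a) with $s=0$ then gives $Z\ge c\gamma_t^{-(1+\kappa)}$. Let $\delta\to0$.

**Part (b).** Take $\kappa\in(\kappa^*,1)$ and $K=N^{(1-20\delta)/(1+\kappa)}$. Let $\tau$ be the first time with $\gamma_t\le1/K$, capped at $N$. Before $\tau$, exponents of splits are at most $\log K+C\log\lambda$. By (S9), their scales are at most $KN^{2\delta}$. We show that w.o.p., for all $t_0<\tau$,
$$\mathbb E_{t_0}(\tau-t_0)\le K^{1+\kappa}N^{15\delta}=N^{1-5\delta}.\tag{S10}$$
Markov's inequality over $\lambda^2$ successive time intervals then gives $\tau<N$ w.o.p., which proves (b).

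Define
$$w(z)=\min\bigl\{e^{\kappa(z-2\delta\lambda)},\,e^{(5/\delta)(z-2\delta\lambda)}\bigr\},\qquad Z=\sum_{t_0\le u<\tau}w(z_u).$$
Splits that are not high contribute $o(1)$. Fix a small $\eta>0$. Call a high split $u$ *out of order* if some $u'<u$ has $s_{u'}\ge s_u$, $y_u\le y_{u'}+h_{u'}$ and $z_{u'}>z_u+\eta$.

*Step 1: splits out of order.* If $u'<t_0$, then $y_u\le y_{t_0}+2^{-s_u}$. By (C2), these splits contribute at most $K^{1+\kappa}N^{2\delta}\lambda^C$.

If $u'\ge t_0$, consider the leaf containing $I_u$ at time $u'$. By Proposition 3.2(e), its exponent exceeds $z_u$. It is therefore split at some $r\in[u',u)$ with $z_r>z_u$, and $\mathbb P_u(M_{I_r}>y_r)\ge e^{-z_r}$.

By (S1), both children of $I_r$ have exponent at least $1.5z_r$, except with probability $N^{-c}$. By Doob's inequality, such a $u$ exists for a given $r$ with conditional probability at most $N^{-c}$.

On a regular path with $M\le y_u+h_u$, both $M_{I_r}$ and $M_{-I_r}$ are within $2\lambda2^{-s_u}$ of $M$. Lemma S.1(a) gives $s_u\le s_r+2\lambda^2$. By (C2), each $r$ accounts for at most $\lambda^C$ such splits $u$. Their expected weight is thus $o(\mathbb E_{t_0}Z)$.

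*Step 2: the other high splits.* Say that $u$ is *killed* at the first split $r\in[u,\tau)$ such that $I_r$ was a leaf at time $u$ and $M_{I_r}>y_u+h_u$. Until then, $y_t\le y_u+h_u$. So by (C2), splits that are never killed contribute at most $K^{1+\kappa}N^{2\delta}\lambda^C$.

Let $A$ be the event that $u$ is not killed before time $r$. The leaves of time $u$ that remain unsplit are independent of $A$, so
$$\mathbb P_r(M\le y_u+h_u)\ge\mathbb P_r(A)\,\mathbb P_u(M\le y_u+h_u)\ge N^{-2}\,\mathbb P_r(A).$$
Outside an event of probability $N^{-16}$, the left side is therefore at least $N^{-20}$ whenever $A$ holds. That event contributes $o(1)$ to $\mathbb E_{t_0}Z$. So at time $r$ we can choose a regular path on which all earlier splits killed at $r$ are stable.

Among these splits, consider those not out of order, and let $u_0$ have the smallest scale. Lemma S.1(a) gives $s_r\le s_{u_0}+2\lambda^2$. On the chosen path, take any stable high split before $r$ of scale at least $s_{u_0}$.

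- If it occurs at or after $u_0$, then $I_r$ is a leaf at that time, and its exponent is at most $z_r+o(1)$.
- If it occurs before $u_0$, its exponent is at most $z_{u_0}+\eta$, because $u_0$ is not out of order.

Proposition 3.4(b) thus applies with $z=z_r+2\eta$. Each killed $u$ also satisfies $w(z_u)\le(1+o(1))w(z_r)e^{\kappa(z_u-z_r)}$. The weight killed at $r$, including $r$ itself, is consequently at most
$$(1+O(\eta))\,\frac{w(z_r)e^{z_r}}{\kappa(1+\kappa)}.$$
Killing requires $M_{I_r}>y_r$, which has conditional probability $e^{-z_r}$. Combining the two steps,
$$\mathbb E_{t_0}Z\le\frac{1+O(\eta)}{\kappa(1+\kappa)}\,\mathbb E_{t_0}Z+K^{1+\kappa}N^{2\delta}\lambda^C.$$
Since $\kappa(1+\kappa)>1$, we conclude that $\mathbb E_{t_0}Z\le K^{1+\kappa}N^{3\delta}$. This bounds the expected number of splits of exponent at least $2\delta\lambda$.

*Step 3: splits of exponent below $2\delta\lambda$.* An *anchor* is a pair $(r,s)$ of one of two kinds:

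- $r\in[t_0,\tau)$, $z_r\ge2\delta\lambda$ and $s=s_r$;
- $r=t_0$ and $-\lambda\le s\le KN^{2\delta}$.

Every remaining split $u$ has an anchor with $r\le u$, $y_u\le y_r+2^{-s}$ and $s\le s_u\le s+2N^{4\delta}$. If $s_u\le N^{4\delta}$, take $(t_0,-\lambda)$. Otherwise, by (S8), some block within the preceding $N^{4\delta}$ scales has no leaf of exponent below $3\delta\lambda$. On the path used for (S8), Proposition 3.3(a) supplies a stable split $r$ in that block with $z_r\ge2\delta\lambda$. Take $(\max(r,t_0),s_r)$.

Fix an anchor, and put $\beta=y_r+2\lambda2^{-s}$ and $F_u=\mathbb P_u(M\le\beta)$. For each split $u$ with this anchor, Proposition 3.2(a) and (c) give $N^{-2}\le F_u\le N^{5\delta}p_u(I_u)$. On a regular path, $x^*\in I_u$ forces $M\le\beta$. By (C1), it occurs for at most $N^{5\delta}$ of these splits. Their expected number is therefore
$$\mathbb E_r\sum_u\frac{1\{x^*\in I_u\}}{p_u(I_u)}\le N^{10\delta}\,\mathbb E_r\Bigl[1\{M\le\beta\}\min\bigl\{N^2,\max_uF_u^{-1}\bigr\}\Bigr]+o(1)\le N^{11\delta}.$$
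The last step uses $\mathbb P_r(M\le\beta,\ \min_uF_u\le q)\le q$, which is optional stopping. Summing over anchors proves (S10). ∎

### S.8. Proof of Theorem 3.1

*Lower bound on EOC.* Put $q=(\kappa^*+\delta)\lambda$. By Propositions 3.5(a) and 3.2(c), a split of exponent above $q-1$ occurs with probability at most $N^{-c}$. A target is split only on that event.

Apply Lemma S.5(b) with $\eta=1$ and $c_1<\min(c,\delta)$. With probability at least $N^{-c_1}/2$, either $M-y_N\ge1/\lambda$, or there is a leaf at time $N$ with $\ell\ge\lambda^{-C}$, $g_I\le\lambda^C$ and $z_I(M_{-I})\le\zeta_I\le q+1$. Moreover,
$$\mathrm{EOC}_N\ge\mathbb E\sum_{\text{leaves}}(M_I-M_{-I})^+=\mathbb E\sum_{\text{leaves}}\int_{M_{-I}}^\infty e^{-z_I(y)}\,dy.$$
Such a leaf contributes at least $\lambda^{-C}e^{-q}$. Hence $\mathrm{EOC}_N\ge N^{-\kappa^*-3\delta}$.

*Upper bound on EOC.* Let $a<\kappa^*$, and let $\tau$ be the first time with $\gamma_\tau\le N^{-a}$. W.o.p. $\tau<N$ and $M\le\lambda$. Summing Proposition 3.2(a) over dyadic heights gives $\mathbb E_\tau(M-y_\tau)\le\lambda^CN^{-a}$ w.o.p. Since $y_t$ increases, $\mathrm{EOC}_N\le\lambda^CN^{-a}$.

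*Information.* At time $\tau$, each scale carries posterior mass at most $\lambda^CN^{-a}$. Half of the mass therefore lies in leaves of scale at least $N^a\lambda^{-C}$. Under the arcsine prior of $x^*$, these leaves have total mass at most $\exp(-N^a\lambda^{-C})$. Thus $\mathcal I_N\ge N^a\lambda^{-C}$.

Conversely, (S3) bounds the divergence of the posterior of $x^*$ from the uniform law by $C\max_I\{\text{scale}(I)+\log(N(2+g_I))\}$. Apply this at the stopping time of Section S.1. By (S9) and Proposition 3.5(a), the information up to that time is at most $N^{\kappa^*+3\delta}$. The gains after an exceptional stop are at most $C\max_I\log(2+g_I)$ each, so their expected total is negligible.

*The optimal information.* For any policy, Lemma S.2(a) and the innovation bound on $g$ give an expected gain of at most $C\lambda$ per sample. So $\mathcal I_N\le CN\lambda$.

For the reverse bound, bisect in stages. At stage $k$, keep only the intervals of length $2^{-k}$ that have an end value within $2\lambda2^{-k/2}$ of the best observation. By Lemma S.1(b), w.o.p. the interval containing $x^*$ is always kept, and at most $\lambda^C$ intervals are kept at each stage. The budget allows $N\lambda^{-C}$ stages, so this policy has $\mathcal I_N\ge N\lambda^{-C}$. ∎
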